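# On the diagonals of wavelet projection kernels and the range of validity of the limit theorems for the integrated squared error

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the central limit theorem and the law of the iterated logarithm for the integrated squared error of a wavelet projection density estimator are governed by the diagonal of the projection kernel. Let the resolution satisfy $2^{j_n}\asymp n^\delta$, $0<\delta<1$. The two laws hold for all densities in $L^p$, $p>2$, if and only if the diagonal is essentially bounded. For directly Riemann integrable densities, a necessary and sufficient condition is found for each law. Both conditions reduce to $\phi\in L^{4/(2-\delta)}$ when the scaling function $\phi$ has compact support. For these densities, we construct compactly supported wavelets, with any number of vanishing moments, for which both laws break down at a prescribed value of $\delta$. With one vanishing moment, stable limits of every index in $(1,2)$ occur.

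*Keywords:* Wavelet projections; Integrated squared error; Stable laws; Products of random matrices

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent with density $f\in L^2(\mathbb R)$. Let $\phi$ be a real scaling function, with orthonormal translates, of a multiresolution analysis, and set $K(x,y)=\sum_k\phi(x-k)\phi(y-k)$. The wavelet projection estimator and its centered integrated squared error are
$$f_n(x)=\frac Nn\sum_{i=1}^nK(Nx,NX_i),\qquad I_n=\|f_n-f\|_2^2-E\|f_n-f\|_2^2,$$
where $N=N_n=2^{j_n}$ and $j_n\ge0$ is an integer. With $\sigma^2=2\int f^2$ and $Z$ standard normal, the central limit theorem (CLT) and the law of the iterated logarithm (LIL) read
$$\frac{nI_n}{\sigma\sqrt N}\to_dZ,\qquad\qquad\limsup_n\pm\frac{nI_n}{\sigma\sqrt{2N\log\log n}}=1\quad\text{a.s.}$$

Their prototypes, for convolution kernels, are due to Hall (1984) and to Giné and Mason (2004). For wavelets, Zhang and Zheng (1999) proved the CLT, and Lu (2013) proved the LIL for $N\asymp n^\delta$ with $\delta<1/3$. Both assumed $f$ bounded and Riemann integrable, among other conditions. Giné and Madych (2014) extended the two laws to all $f\in L^p$, $p>2$. They computed the limiting variance by averaging the periodic function
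$$D(x)=K(x,x)=\sum_k\phi^2(x-k).$$

In these wavelet results $|K|$ is majorized by a bounded, rapidly decaying convolution kernel. We determine how far this hypothesis can be relaxed. Unless stated otherwise,
$$N\asymp n^\delta\ \text{ for some }0<\delta<1,\qquad\beta:=\frac2{2-\delta}\in(1,2).\tag{1}$$

Decay turns out to be irrelevant. Both laws hold for all $f\in L^p$, $p>2$, as soon as $D\in L^\infty$. If $D\notin L^\infty$, then $I_n$ is not even defined for a certain bounded smooth density (Theorem 2).

For unbounded $D$ it is therefore natural to take $f$ directly Riemann integrable. This class contains all bounded, Riemann integrable, eventually monotone densities. Let $G(t)$ be the measure of $\{x\in[0,1]:D(x)>t\}$. We prove for each such density (Theorem 3) that
$$\text{CLT}\iff t^\beta G(t)\to0\ \text{ as }t\to\infty,\tag{2}$$
$$\text{LIL}\iff\int_0^1\frac{D^\beta}{(\log\log(D+e^e))^{\beta/2}}\,dx<\infty.\tag{3}$$
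When the condition in (2) fails, no other centering and scaling gives a normal limit. For compactly supported $\phi$, both conditions mean that $\phi\in L^{2\beta}$. For instance, at $N\asymp n^{1/5}$ the exact requirement is $\phi\in L^{20/9}$.

These restrictions are not vacuous. For any $\delta_0\in(0,1)$ and $r\ge1$, we construct a compactly supported orthonormal wavelet with $r$ vanishing moments for which both laws hold if $\delta<\delta_0$ and both fail if $\delta\ge\delta_0$, for every directly Riemann integrable density. For $r=1$ we also identify the limit beyond the threshold, which is stable of index $2/(2-\delta_0)$. These scaling functions satisfy the normalization and decay conditions (a) and (b) of Giné and Madych. So the boundedness of $\phi$, which enters their proofs through the majorization of $K$, is an essential hypothesis.

Section 2 constructs the examples by means of products of random matrices. Section 3 treats the off-diagonal part of $I_n$, with the identity $\int K^2(x,y)\,dy=D(x)$ in place of majorization. Section 4 contains the limit theorems.

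## 2. The size of the diagonals of wavelet projection kernels

In this section $\phi$ has compact support. After an integer translation, $\phi(x)=\sum_{k=0}^Lc_k\phi(2x-k)$ and $\phi$ vanishes off $[0,L]$. Write $c(z)=\sum c_kz^k$.

Let $\mathcal P_m$ be the space of real polynomials of degree less than $m$, with the Euclidean norm of the coefficients. For a polynomial $a$, define $T_0^a,T_1^a$ by
$$a(z)p(z)=(T_0^ap)(z^2)+z\,(T_1^ap)(z^2).$$
These operators preserve $\mathcal P_m$ if $\deg a\le m$. Let $T_e=T_e^c$ act on $\mathcal P_L$, and let $\Phi(x)=\sum_{k<L}\phi(x+k)z^k$. For almost every $x\in[0,1]$,
$$D(x)=|\Phi(x)|^2,\qquad\Phi\big((x+e)/2\big)=T_e\Phi(x),\quad e=0,1.$$

Regard $[0,1]$ as a probability space with binary digits $e_1,e_2,\dots$, and set
$$\Pi_m=T_{e_1}\cdots T_{e_m},\qquad\bar\Phi=\int_0^1\Phi,\qquad w=\tfrac12(T_0-T_1)\bar\Phi.$$
Then $T_e\bar\Phi=\bar\Phi+(-1)^ew$. Hence the martingale $E(\Phi\mid e_1,\dots,e_m)=\Pi_m\bar\Phi$ has increments $\pm\Pi_mw$. Let $V$ be the smallest subspace that contains $w$ and is invariant under $T_0$ and $T_1$. Put
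$$\kappa(s)=\lim_m\big(E\|\Pi_m|_V\|^s\big)^{1/m}=\inf_m\big(E\|\Pi_m|_V\|^s\big)^{1/m},\qquad q=\sup\{s:\phi\in L^s\}.$$

The function $\kappa$ is finite and convex on $(0,\infty)$, being a limit of convex functions. The same growth rate is defined for any pair of matrices. It depends continuously on the pair, and for a block triangular pair it is the maximum of the rates of the diagonal blocks (Feng and Shmerkin, 2014; Morris, 2016, Theorem 2.1 and Proposition 2.5 of the arXiv version).

The first assertion of the next lemma is the $p$-radius criterion of Jia (1995) and Lau and Wang (1995). The second will settle the critical resolution.

**Lemma 1.** *For $s\ge2$, $\phi\in L^s$ if and only if $\kappa(s)<1$. If $q<\infty$, then $q>2$, $\kappa(q)=1$ and*
$$\liminf_{s\uparrow q}\,(q-s)\int_0^1D^{s/2}>0.$$

**Proof.** If $\kappa(s)<1$, the martingale converges in $L^s$. Conversely, $V$ is spanned by the images of $w$ under products of fewer than $L$ of the $T_e$. Therefore $E\|\Pi_m|_V\|^s\le C\sum_{l<L}E|\Pi_{m+l}w|^s$. By Burkholder's inequality, for $s\ge2$,
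$$\sum_{m\ge1}\kappa(s)^m\le CE\Big(\sum_m|\Pi_mw|^2\Big)^{s/2}\le C\int_0^1D^{s/2},\tag{4}$$
with constants locally bounded in $s$. This proves the criterion, and in particular $\kappa(2)<1$.

Since $\kappa$ is locally Lipschitz, $q<\infty$ implies $q>2$, $\kappa(q)=1$, and $1-\kappa(s)\le C(q-s)$ on $[2,q]$. Now apply (4) again. $\square$

Call a real polynomial $c=(1+z)^rb$, $r\ge1$, *admissible* if $b$ has degree $d\ge2$, $b$ has no zeros in the closed unit disc, and
$$c(1)=2,\qquad c(z)c(1/z)+c(-z)c(-1/z)=4.\tag{5}$$
The only zero of such a $c$ on the unit circle is $-1$. So $c$ generates a compactly supported orthonormal scaling function with $\int\phi=1$, whose wavelet has exactly $r$ vanishing moments (Daubechies, 1992, Chapter 6).

We record some algebra. Let $c$ be admissible, let $a$ be $c$ or $b$, and let $m=\deg a$. By (5), $a(z)$ and $a(-z)$ are coprime. If $T_e^ap=0$, then $a(z)p(z)=\pm a(-z)p(-z)$, so $a(-z)$ divides $p$. Thus $T_0^a$ and $T_1^a$ are invertible on $\mathcal P_m$.

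Let $\Lambda$ denote multiplication by $z$ modulo $a(-z)$ on $\mathcal P_m$. We have $T_1^a(zp)=T_0^ap$ and $T_0^a(zp)=zT_1^ap$. Also, $T_1^a$ annihilates $a(-z)$ and preserves $\mathcal P_{m-1}$. It follows that
$$T_1^a\Lambda=T_0^a\ \text{ on }\mathcal P_m,\qquad T_0^a\Lambda=\Lambda T_1^a\ \text{ on }\mathcal P_{m-1}.\tag{6}$$

Write $A_e$ for $T_e^b$ acting on $\mathcal P_d$, and $\tilde\kappa(s)$ for the growth rate of this pair. Invariant subspaces of operators of this kind were classified by Protasov (2006). The case we need has a short proof.

**Lemma 2.** *Let $c$ be admissible. The nonzero common invariant subspaces of $T_0,T_1$ are $\mathcal W_l=(1-z)^l\mathcal P_{L-l}$, $0\le l\le r$. Moreover $\mathcal W_r\subset V\subset\mathcal W_1$, and*
$$\tilde\kappa(s)\le\kappa(s)\le\max\{\tilde\kappa(s),2^{-s}\}.$$

**Proof.** For $l\le r$,
$$T_e\big((1-z)^lp\big)=(1-z)^l\,T_e^{c/(1+z)^l}p.$$
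So $\mathcal W_l$ is invariant, and the pair restricted to $\mathcal W_r$ is conjugate to $A_0,A_1$. Evaluation at $z=1$ shows that both operators act as the scalar $2^{-l}$ on $\mathcal W_l/\mathcal W_{l+1}$ for $l<r$.

By (6), a nonzero invariant subspace is invariant under $\Lambda$. It therefore consists of the multiples in $\mathcal P_L$ of a proper divisor $g$ of $c(-z)$. Since $g$ divides $T_0g$ and $T_1g$, the polynomial $g(z^2)$ divides $c(z)g(z)$.

As $c$ cannot vanish at two opposite points, every zero of $g$ has a square root that is a zero of $g$. So $g$ has no zero of modulus greater than one, as one sees by taking such a zero of least modulus. Hence $g$ is a constant times $(1-z)^l$, with $l\le r$.

Finally, $w\in\mathcal W_1$. If $w=0$, then $\bar\Phi\ne0$ would span an invariant line, although $\dim\mathcal W_r=d\ge2$. So $\mathcal W_r\subset V\subset\mathcal W_1$. The bounds on $\kappa$ follow from the block triangular form. $\square$

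The next lemma is needed only for the stable limits. It is an application of the following version of the theorem of Kesten (1973), due to Guivarc'h and Le Page (2016, Theorem C). Consider two equally likely invertible affine maps of $\mathbb R^d$, $d\ge2$, with no common fixed point. Assume that:

- their linear parts have a negative top Lyapunov exponent, and growth rate $\kappa(q)=1$ for some $q>0$;
- the semigroup generated by the linear parts preserves no finite union of nonzero proper subspaces, and contains a matrix with a simple, strictly dominant eigenvalue.

Then the stationary law $\rho$ satisfies $t^q\rho\{|y|>t\}\to\gamma\in(0,\infty)$. As recalled in their Section 1, the second assumption may be checked on the Zariski closure of the semigroup, which contains the generated group. Our verification borrows the use of reflections from Beukers and Heckman (1989).

**Lemma 3.** *If $c$ is admissible, $r=1$ and $q<\infty$, then $G(t)\sim\gamma t^{-q/2}$ for some $\gamma>0$.*

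**Proof.** Here $V=\mathcal W_1$. The law of $\Phi-\bar\Phi$ is stationary for the maps $y\mapsto T_ey+(-1)^ew$ of $V$. A common fixed point $y$ would give the invariant line spanned by $\bar\Phi+y\neq0$, contrary to Lemma 2. The Lyapunov exponent is at most $\frac12\log\kappa(2)<0$. Since $D=|\Phi|^2$, it remains to check the second assumption for the group $\Gamma$ generated by $A_0,A_1$. This group is irreducible by Lemma 2.

Take $a=b$ in (6). Then $\Lambda=A_1^{-1}A_0\in\Gamma$, and $R=(\Lambda A_1)^{-1}A_0\Lambda\in\Gamma$ is the identity on the hyperplane $\mathcal P_{d-1}$. The remaining eigenvalue of $R$ is $\det R=\det\Lambda$, the product of the zeros of $b(-z)$. It has modulus greater than one, so it is simple and dominant. Let $u$ be its eigenvector.

Suppose that some nonzero proper subspace has a finite orbit under $\Gamma$, and take one of least dimension. The orbit has at least two members, they span $\mathcal P_d$, and any two meet only in $0$. Some power of $R$ preserves every member, so each member lies in $\mathcal P_{d-1}$ or contains $u$. Hence exactly one member is not contained in $\mathcal P_{d-1}$.

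Every nonzero $p$ is moved out of $\mathcal P_{d-1}$ by some power of $\Lambda$. Consequently $\Lambda$ permutes the members in a single cycle. Their sum is also direct: given a nontrivial relation, a suitable power of $\Lambda$ would move exactly one of its terms out of $\mathcal P_{d-1}$. It follows that $\operatorname{tr}\Lambda=\operatorname{tr}\Lambda^{-1}=0$.

On the other hand, the coefficients of $z^L$ and $z^{L-1}$ in (5) show that $L$ is odd and that $c_1/c_0+c_{L-1}/c_L=0$. Since $c=(1+z)b$, this gives
$$\operatorname{tr}\Lambda+\operatorname{tr}\Lambda^{-1}=\frac{b_{d-1}}{b_d}+\frac{b_1}{b_0}=-2,$$
a contradiction. $\square$

**Theorem 1.** *For every $\alpha>1$ and every integer $r\ge1$ there is a compactly supported orthonormal scaling function $\phi$, whose wavelet has exactly $r$ vanishing moments, such that $\phi\in L^s$ if and only if $s<2\alpha$. For $r=1$ it can be chosen so that $G(t)\sim\gamma t^{-\alpha}$ with $\gamma>0$.*

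**Proof.** Let
$$Q(y)=\int_{-1}^y(1-u^2)^{r-1}du\Big/\int_{-1}^1(1-u^2)^{r-1}du.$$
Then $Q(y)+Q(-y)=1$, $Q>0$ on $(-1,1]$, and $Q$ has a zero of order $r$ at $-1$.

Fix an odd $k\ge3$. For $0\le t\le1$, the Fejér–Riesz theorem gives a real polynomial $c^{(t)}$, without zeros in the open unit disc, such that $c^{(t)}(1)=2$ and
$$|c^{(t)}(e^{i\xi})|^2=4Q\big((1-t)\cos\xi+t\cos^k\xi\big).$$
It satisfies (5) and factors as $(1+z)^rb^{(t)}$. Here $|b^{(t)}(e^{i\xi})|$ is positive and continuous in $(t,\xi)$. The Schwarz integral formula for $\log b^{(t)}$ then shows that the coefficients of $b^{(t)}$ are continuous in $t$.

For $t>0$, $c^{(t)}$ is admissible, with $d=k(2r-1)-r$. Let $\tilde\kappa_t$ be the growth rate of the operators defined by $b^{(t)}$ on this fixed space $\mathcal P_d$. Then $\tilde\kappa_t(2\alpha)$ is continuous for $0\le t\le1$. We examine the two endpoints.

Let $t=0$, and put $\lambda=(1+\cos\xi)/2$. The number $Q(\cos\xi)$ is the probability of at least $r$ successes in $2r-1$ trials with success probability $\lambda$. So it is at most $\binom{2r-1}r\lambda^r\le4^{r-1}\lambda^r$, and
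$$|b^{(0)}(e^{i\xi})|^2=4Q(\cos\xi)/(4\lambda)^r\le1.$$
By Parseval's identity, $|A_0p|^2+|A_1p|^2\le|p|^2$. Hence $\tilde\kappa_0(2\alpha)\le1/2$.

Let $t=1$. Since $(A_0p)(0)=c^{(1)}(0)p(0)$, the number $c^{(1)}(0)$ is an eigenvalue of $A_0$. Hence $\tilde\kappa_1(2\alpha)\ge\frac12|c^{(1)}(0)|^{2\alpha}$. By Jensen's formula,
$$\log|c^{(1)}(0)|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(4Q(\cos^k\xi)\big)\,d\xi\to\log2\qquad(k\to\infty).$$
Dominated convergence applies because $Q(\cos^k\xi)\ge\min\{\frac12,Q(\cos\xi)\}$. As $\alpha>1$, we obtain $\tilde\kappa_1(2\alpha)>1$ for large $k$.

Fix such a $k$, and choose $t\in(0,1)$ with $\tilde\kappa_t(2\alpha)=1$. The corresponding scaling function has $\kappa(2\alpha)=1$ by Lemma 2. Since $\kappa(2)<1$, convexity gives $\kappa<1$ on $[2,2\alpha)$. Lemmas 1 and 3 complete the proof. $\square$

## 3. The off-diagonal part of the integrated squared error

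We now drop compact support, and use only the orthonormality of the translates of $\phi$. Put $v(x)=(\phi(x-k))_{k\in\mathbb Z}$, which lies in $\ell^2$ for almost every $x$. Then
$$K(x,y)=\langle v(x),v(y)\rangle,\qquad\int K^2(x,y)\,dy=D(x),\qquad\int_0^1D=1.\tag{7}$$
At level $N$, set
$$\mu=\big(E\phi(NX-k)\big)_k,\quad Y_i=v(NX_i)-\mu,\quad S_m=\sum_{i\le m}Y_i,\quad D_i=D(NX_i).$$

Bessel's inequality gives $|\mu|^2\le\|f\|_2^2/N$. By orthogonality, $\|f_n-f\|_2^2$ equals $Nn^{-2}|S_n|^2$ plus a constant. Its mean is therefore finite if and only if $ED_1<\infty$. In that case
$$W_n:=\frac{n^2}NI_n=U_n+\Delta_n-2\langle S_n,\mu\rangle,\tag{8}$$
where $U_n=U_{n,N_n}$, $\Delta_n=\Delta_{n,N_n}$, and
$$U_{m,N}=\sum_{1\le i\ne l\le m}\langle Y_i,Y_l\rangle,\qquad\Delta_{m,N}=\sum_{i\le m}(D_i-ED_i).$$

Let $s_n=\sigma n/\sqrt N$ and $\ell_n=\sqrt{2\log\log n}$. The CLT concerns $W_n/s_n$, and the LIL concerns $W_n/(s_n\ell_n)$. Under (1), $s_n\asymp n^{1/\beta}$. Constants $C$ do not depend on $m$, $n$ or $N$.

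Recall that $f$ is *directly Riemann integrable* if
$$\Omega_N:=\frac1N\sum_k\operatorname{osc}\big(f;[k/N,(k+1)/N]\big)\to0.$$
Such an $f$ is bounded. The fractional part of $NX$ has density $N^{-1}\sum_kf((u+k)/N)$, which differs from $1$ by at most $\Omega_N$. So every locally integrable function $F$ of period one satisfies
$$\Big|EF(NX)-\int_0^1F\Big|\le\Omega_N\int_0^1|F|.\tag{9}$$

We consider two hypotheses:

(A) $D\in L^\infty$, and $f\in L^p$ for some $p>2$.

(B) $f$ is directly Riemann integrable.

The variance formula of Zhang and Zheng and of Giné and Madych holds under either one.

**Lemma 4.** *Under (A) or (B), $N\,EK^2(NX_1,NX_2)\to\int f^2$ as $N\to\infty$.*

**Proof.** By (7), the left side equals $\int D(Nx)f^2(x)\,dx-\mathcal E_N(f)$, where
$$\mathcal E_N(f)=\frac N2\iint K^2(Nx,Ny)\big(f(x)-f(y)\big)^2dx\,dy.$$

Assume (B). The first term tends to $\int f^2$, by (9) for the density $f^2/\int f^2$. By symmetry,
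$$\mathcal E_N(f)\le N\iint K^2(Nx,Ny)f(x)|f(x)-f(y)|\,dx\,dy.$$
Split this integral at $|x-y|=m/N$, with $m$ a positive integer. Using (7) and (9),
$$\mathcal E_N(f)\le\|f\|_\infty\Big[(2m+1)\Omega_N+(1+\Omega_N)\int_0^1\!\int_{|y-x|>m}K^2(x,y)\,dy\,dx\Big].$$
Letting $N\to\infty$ and then $m\to\infty$ gives $\mathcal E_N(f)\to0$.

Assume (A). The first term tends to $\int f^2$ by the Riemann–Lebesgue lemma for bounded periodic functions (Giné and Madych, 2014, Lemma 1). The seminorms $\mathcal E_N^{1/2}$ are uniformly bounded on $L^2$, since $\mathcal E_N(g)\le2\|D\|_\infty\|g\|_2^2$. By the previous case, they tend to zero at every nonnegative continuous function of compact support. Hence they tend to zero at $f$. $\square$

Let $\Sigma$ be the covariance operator of $Y_1$, and let $M=\Sigma+\mu\otimes\mu$. In Hilbert–Schmidt norm, $\|M\|_{HS}^2=EK^2(NX_1,NX_2)$ and $\|M-\Sigma\|_{HS}=|\mu|^2=O(1/N)$. So, under (A) or (B),
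$$\tau:=\operatorname{tr}\Sigma^2\sim\frac{\sigma^2}{2N},\qquad u_{m,N}^2:=EU_{m,N}^2=2m(m-1)\tau,\qquad EU_n^2\sim s_n^2.\tag{10}$$
Also
$$E\langle S_n,\mu\rangle^2\le n\sqrt\tau\,|\mu|^2\le Cs_n^2/(n\sqrt N).$$
Thus the last term of (8) is $o(s_n)$ in probability, and almost surely under (1). We disregard it from now on.

The next proof uses the martingale of Hall (1984), and blocks similar to those of Giné and Mason (2004).

**Proposition 1.** *Assume (A), or assume (B) and $\int_0^1D^{1+\varepsilon}<\infty$ for some $\varepsilon>0$. If $N\to\infty$ and $N/n\to0$, then $U_n/s_n\to_dZ$. Under (1), $\limsup_n\pm U_n/(s_n\ell_n)=1$ a.s.*

**Proof.** *Step 1: moments.* We claim that, for some $s\in(2,3]$ and $\eta>0$,
$$\|\Sigma\|\le CN^{-1/2-\eta},\qquad E\langle\Sigma Y_1,Y_1\rangle^{s/2}\le CN^{-s/2},\qquad E|\langle Y_1,Y_2\rangle|^s\le C/N.\tag{11}$$

For a unit vector $a\in\ell^2$, the function $g=\langle a,v\rangle$ satisfies $\int g^2=1$ and $g^2\le D$. Hence $\langle Ma,a\rangle=\int g^2(Nx)f(x)\,dx$ is at most $\|f\|_\infty/N$ under (B). Under (A) it is at most $CN^{-1+1/p}$, by Hölder's inequality. This proves the first bound.

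Next put
$$h(x)=N\int K^2(Nx,Ny)f(y)\,dy=N\langle Mv(Nx),v(Nx)\rangle.$$
For a suitable $s$, both $Eh(X_1)^{s/2}$ and $E[h(X_1)D_1^{s-2}]$ are bounded:

- Under (B), $h(x)\le\|f\|_\infty D(Nx)$. Take $s=2+\min(\varepsilon,1)$ and use (9).
- Under (A), we may assume $p\le5/2$. Schur's test and (7) give $\|h\|_p\le\|D\|_\infty\|f\|_p$. Take $s=2(p-1)$ and use Hölder's inequality.

Jensen's inequality now gives $E\langle\Sigma Y_1,Y_1\rangle^{s/2}\le2^sN^{-s/2}Eh(X_1)^{s/2}$. Since $|K(x,y)|\le\max\{D(x),D(y)\}$, it also gives
$$E|\langle Y_1,Y_2\rangle|^s\le4^sE|K(NX_1,NX_2)|^s\le2\cdot4^sN^{-1}E[h(X_1)D_1^{s-2}].$$
This proves (11).

*Step 2: normal approximation.* Let $m\ge N$, with $N$ large, and write $u=u_{m,N}\asymp m/\sqrt N$. The sum $U_{m,N}$ has martingale differences $\xi_i=2\langle Y_i,S_{i-1}\rangle$ and conditional variance $\Xi=4\sum_{l<m}\langle\Sigma S_l,S_l\rangle$. The inequality of Heyde and Brown (1970), valid for $2<s\le4$, states that
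$$\sup_x|P(U_{m,N}\le xu)-P(Z\le x)|\le C\Big(u^{-s}\sum_iE|\xi_i|^s+E|\Xi/u^2-1|^{s/2}\Big)^{1/(s+1)}.$$

Apply Rosenthal's inequality conditionally on $Y_i$, and then (11). This gives $E|\xi_i|^s\le C((m/N)^{s/2}+m/N)$. So the first term in parentheses is at most $Cm^{1-s/2}$.

For the second term, write
$$\langle\Sigma S_l,S_l\rangle-l\tau=\sum_{i\le l}\big(\langle\Sigma Y_i,Y_i\rangle-\tau\big)+\sum_{1\le i\ne i'\le l}\langle\Sigma Y_i,Y_{i'}\rangle.$$
The first sum has $L^{s/2}$ norm at most $Cm^{2/s}/N$, by the von Bahr–Esseen inequality. The second has $L^2$ norm at most $m(2\operatorname{tr}\Sigma^4)^{1/2}\le CmN^{-1-\eta}$. Hence $\|\Xi/u^2-1\|_{s/2}\le C(m^{2/s-1}+N^{-\eta})$. We conclude that, for some $\eta'>0$,
$$\sup_x|P(U_{m,N}\le xu)-P(Z\le x)|\le CN^{-\eta'}.\tag{12}$$
With (10), this proves the first assertion.

*Step 3: the upper bound.* Fix $\theta>1$, and let $m_k=\lfloor\theta^k\rfloor$. By (1), $N_n$ takes a bounded number of values for $m_{k-1}<n\le m_k$. Let $N$ be one of them, $u=u_{m_k,N}$, and $x=\theta\ell_{m_k}$. By Doob's inequality, (12) and Chebyshev's inequality,
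$$P\Big(\max_{m\le m_k}\pm U_{m,N}>(x+1)u\Big)\le E(\pm U_{m_k,N}/u-x)_+\le E(Z-x)_++\int_0^\infty\min\{CN^{-\eta'},y^{-2}\}\,dy.$$
The right side is $O(k^{-\theta^2}+N^{-\eta'/2})$, which is summable. For $n$ in the block with $N_n=N$, we have $u\le(\theta+o(1))s_n$. So both upper limits are at most $\theta^2$. Let $\theta\downarrow1$.

*Step 4: the lower bound.* Let $n_k=k^{2k}$, and let $\tilde U_k$ be the part of $U_{n_k}$ with both indices greater than $n_{k-1}$. The $\tilde U_k$ are independent. Also $E(U_{n_k}-\tilde U_k)^2\le Ck^{-2}s_{n_k}^2$, so $U_{n_k}-\tilde U_k=o(s_{n_k})$ a.s.

Since $\ell_{n_k}^2\sim2\log k$, (12) gives $\sum_kP(\pm\tilde U_k>\theta s_{n_k}\ell_{n_k})=\infty$ for $0<\theta<1$. The second Borel–Cantelli lemma completes the proof. $\square$

The next lemma separates $U_n$ from the large values of the diagonal. Primes denote statistics computed from a second sample $X_i'$.

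**Lemma 5.** *Assume (B), and let $t=t_n\to\infty$. For large $n$ one can construct i.i.d. pairs $(X_i,X_i')$, with both marginal densities equal to $f$, such that $(X_i')_{i\le n}$ is independent of $(D_i1_{D_i>t})_{i\le n}$ and*
$$E(U_n-U_n')^2=o(s_n^2),\qquad E\big|D_11_{D_1\le t}-D_1'1_{D_1'\le t}\big|\le CG(t).$$

**Proof.** Call $x$ large if $D(Nx)>t$. Take independent $X^{(0)},X^{(1)},X^{(2)}$. The last two have density $f$, and $X^{(0)}$ has the law of $X$ conditioned on not being large. Put $X_1=X^{(1)}$ if $X^{(1)}$ is large, and $X_1=X^{(0)}$ otherwise. Define $X_1'$ in the same way from $X^{(2)}$ and $X^{(0)}$. Repeat this independently for each $i$.

The variable $D_11_{D_1>t}$ depends only on $X^{(1)}$, which gives the independence. Moreover $X_1=X_1'$ unless $X^{(1)}$ or $X^{(2)}$ is large. That event is independent of $X^{(0)}$ and has probability at most $CG(t)$, by (9). This gives the second estimate, and also
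$$E|Y_1-Y_1'|^2\le C\Big(G(t)+\int_0^1D1_{D>t}\Big)\to0.$$

The difference $U_n-U_n'$ is a degenerate $U$-statistic in the pairs, with kernel $\langle Y_1-Y_1',Y_2\rangle+\langle Y_1',Y_2-Y_2'\rangle$. This kernel has second moment at most $4\|\Sigma\|E|Y_1-Y_1'|^2$. Since $\|\Sigma\|\le\|f\|_\infty/N$, that moment is $o(1/N)$. $\square$

## 4. The central limit theorem and the law of the iterated logarithm

We begin with the class of densities considered by Giné and Madych.

**Theorem 2.** *(i) Let $D\in L^\infty$ and $f\in L^p$ for some $p>2$. The CLT holds whenever $N\to\infty$ and $N/n\to0$, and the LIL holds under (1).*

*(ii) If $D\notin L^\infty$, there is a bounded density $f$, with bounded derivatives of all orders, such that $E\|f_n-f\|_2^2=\infty$ for all $n$ and all $j_n\ge0$.*

**Proof.** (i) Hoeffding's inequality gives $P(|\Delta_n|>\varepsilon s_n)\le2\exp(-\varepsilon^2n/(CN))$. Now use (8) and Proposition 1.

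(ii) For $j\ge0$ and $l\ge1$, choose a smooth density $g_{jl}$ supported in $(0,1)$ such that $\int D(2^jx)g_{jl}(x)\,dx\ge2^l$. A narrow bump at a suitable Lebesgue point will do.

Replace $g_{jl}$ by an average of distinct integer translates of it. The integral is unchanged. With enough translates, the function and its first $j+l$ derivatives are bounded by one. Then $f=\sum_{j,l}2^{-j-l-1}g_{jl}$ is a density with the stated regularity, and $ED(2^jX)=\infty$ for every $j$. $\square$

Part (i) covers, for example, the nonintegrable Shannon scaling function, for which $D\equiv1$.

For $1<\alpha<2$, let $\zeta_\alpha$ be a stable variable, independent of $Z$, with
$$Ee^{i\theta\zeta_\alpha}=\exp\int_0^\infty(e^{i\theta y}-1-i\theta y)\,\alpha y^{-\alpha-1}\,dy.$$

**Theorem 3.** *Let $\phi$ be any real orthonormal scaling function, let $f$ be a directly Riemann integrable density, and assume (1).*

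*(i) If $t^\beta G(t)\to0$, the CLT holds. Otherwise there are no constants $a_n$ and $b_n>0$ such that $(I_n-a_n)/b_n\to_dZ$.*

*(ii) The LIL holds if and only if the integral in (3) is finite.*

*(iii) Suppose that $G(t)\sim\gamma t^{-\alpha}$ with $\gamma>0$. If $1<\alpha<\beta$, then*
$$n^{2-1/\alpha}N^{-1}I_n\to_d\gamma^{1/\alpha}\zeta_\alpha.$$
*If $\alpha=\beta$, the limit along any subsequence on which $N/n^\delta\to\lambda$ is $\sigma\lambda^{-1/2}Z+\gamma^{1/\alpha}\zeta_\alpha$.*

**Proof.** *Sufficiency in (i) and (ii).* Either condition implies $\int_0^1D^{1+\varepsilon}<\infty$ for some $\varepsilon>0$. So Proposition 1 applies, and it suffices to show that $\Delta_n$ is negligible. Put
$$H(t)=\int_0^1\min\Big\{\frac Dt,\frac{D^2}{t^2}\Big\}=\frac2{t^2}\int_0^tyG(y)\,dy+\frac1t\int_t^\infty G(y)\,dy.$$
Split $D_i$ into $D_i1_{D_i\le t}$ and $D_i1_{D_i>t}$, and center both parts. Apply Doob's inequality with second moments to the first part and with first moments to the second. By (9),
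$$P\Big(\max_{l\le m}|\Delta_{l,N}|>\varepsilon t\Big)\le C_\varepsilon\,mH(t).\tag{13}$$
If $G(t)=o(t^{-\beta})$, then $H(t)=o(t^{-\beta})$, because $1<\beta<2$. Thus $\Delta_n=o_P(s_n)$, and the CLT follows.

Now let $d_k=2^{k/\beta}\sqrt{\log k}$ for $k\ge2$, so that $s_n\ell_n\asymp d_k$ for $2^{k-1}<n\le2^k$. For fixed $B>0$ and large $y$,
$$\sum_k2^k\min\Big\{\frac y{d_k},\frac{y^2}{d_k^2}\Big\}\asymp\sum_k2^k1_{y>Bd_k}\asymp\frac{y^\beta}{(\log\log y)^{\beta/2}}.$$
Indeed, the terms decay geometrically away from the index at which $d_k\asymp y$. So the integral in (3) and the two series
$$\sum_k2^kH(d_k),\qquad\sum_k2^kG(Bd_k)\tag{14}$$
are all finite or all infinite.

Suppose they are finite. Apply (13), with $m=2^k$ and $t=d_k$, to the boundedly many levels used in the $k$th block. This gives $\Delta_n=o(s_n\ell_n)$ a.s., and the LIL follows.

*Necessity in (ii).* We adapt the dichotomy of Feller (1946) to the present array. Let stars refer to an independent copy of the whole sequence $(X_i)$. For large $t$ and $N$, (9) gives $P(|D_1-D_1^*|>t)\ge G(2t)/2$. By Lévy's inequality,
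$$P\big(|\Delta_{m,N}-\Delta_{m,N}^*|>t\big)\ge\tfrac12P\Big(\max_{i\le m}|D_i-D_i^*|>t\Big)\ge\tfrac18\min\{1,mG(2t)\}.\tag{15}$$

Assume the LIL. By (8) and (10), $\Delta_n/(s_n\ell_n)$ is bounded in probability. So (15) yields $2^kG(Bd_k)\le1$ for some $B$ and all large $k$. In particular $\int_0^1D^{1+\varepsilon}<\infty$ for some $\varepsilon>0$.

Proposition 1 now shows that $\limsup_n|\Delta_n|/(s_n\ell_n)\le2$ a.s. Hence, for some constant $B'$, almost surely only finitely many of the events
$$F_k=\{|\Delta_{2^k}-\Delta_{2^k}^*|>B'd_k\}$$
occur.

Condition on the first $2^{k-1}$ terms of both samples. The contribution of the later indices to $\Delta_{2^k}-\Delta_{2^k}^*$ is symmetric and independent of these terms. So, by (15), the conditional probability of $F_k$ is at least $\frac1{16}\min\{1,2^{k-1}G(2B'd_k)\}$. By the conditional Borel–Cantelli lemma these numbers are summable. Thus the second series in (14) converges.

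*Necessity in (i).* Suppose that $y_k^\beta G(y_k)\ge\varepsilon>0$ for some $y_k\to\infty$. Fix $\nu\in(\beta,2)$, and choose $0<t_k\le y_k$ with
$$t_k^\nu G(t_k)\ge\tfrac12\sup_{y\le y_k}y^\nu G(y).$$
Then $t_k\to\infty$, $t_k^\beta G(t_k)\ge\varepsilon/2$, and
$$\int_0^1D^21_{D\le t_k}\le2\int_0^{t_k}yG(y)\,dy\le Ct_k^2G(t_k).\tag{16}$$

Take $n=\lceil1/G(t_k)\rceil$, so that $s_n\le Ct_k$. Let $B_k=t_k^{-1}\sum_{i\le n}D_i1_{D_i>t_k}$. By (8) and Lemma 5,
$$J_k:=W_n/t_k+EB_k=R_k+B_k+o_P(1),$$
where
$$t_kR_k=U_n'+\sum_{i\le n}\big(D_i'1_{D_i'\le t_k}-ED_i'1_{D_i'\le t_k}\big).$$
The variable $R_k$ is independent of $B_k$. By (10) and (16), $ER_k^2\le C$. Choose $C_0$ such that $P(|R_k|\le C_0-1)\ge1/2$ for all large $k$.

By (9), the number of nonzero terms of $B_k$ tends in law to a Poisson variable of mean one. Each such term exceeds one. Therefore, for every integer $m\ge1$,
$$\liminf_kP(|J_k|\le C_0)\ge\frac1{2e},\qquad\liminf_kP(J_k\ge m-C_0)\ge\frac1{2e\,m!}.$$

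Suppose that $(J_k-a_k')/b_k'\to_dZ$ with $b_k'>0$. The first inequality forces $b_k'$, and then $a_k'$, to be bounded. The second then gives $1/(2e\,m!)\le P(Z\ge(m-C)/C)$ for all large $m$, which is false.

*Proof of (iii).* Let $b=(\gamma n)^{1/\alpha}$ and $\chi(y)=e^{i\theta y}-1-i\theta y$. The tail assumption gives
$$n\int_0^1\chi(D/b)\to\int_0^\infty\chi(y)\,\alpha y^{-\alpha-1}dy,\qquad n\int_0^1|\chi(D/b)|=O(1).$$
By (9), $nE\chi(D_1/b)$ has the same limit. Since $ED_1=O(1)$ and $n/b^2\to0$,
$$Ee^{i\theta(D_1-ED_1)/b}=1+E\chi(D_1/b)+o(1/n).$$
Hence $\Delta_n/b\to_d\zeta_\alpha$.

Apply Lemma 5 with $t=\log n$. The centered sum of the $D_i1_{D_i\le t}$ has variance $O(n\log n)=o(b^2)$. The rest of $\Delta_n$ is independent of $U_n'$. By Proposition 1, $(U_n/s_n,\Delta_n/b)\to_d(Z,\zeta_\alpha)$. Both assertions now follow from (8). $\square$

**Corollary 1.** *Let $\phi$ have compact support, let $f$ be directly Riemann integrable, and assume (1). Then the CLT and the LIL are each equivalent to $\phi\in L^{4/(2-\delta)}$.*

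**Proof.** If $\phi\in L^{2\beta}$, then $D\in L^\beta[0,1]$, so the conditions in (2) and (3) hold.

Conversely, either condition implies that $\varepsilon\int_0^1D^{\beta-\varepsilon}\to0$ as $\varepsilon\downarrow0$. For (2), this follows from
$$\int_0^1D^{\beta-\varepsilon}\le1+\beta\int_1^\infty t^{\beta-\varepsilon-1}G(t)\,dt.$$
For (3), it follows by dominated convergence, since $\varepsilon y^{-\varepsilon}\le1/\log y$ for $y>1$. Hence $q\ge2\beta$, and Lemma 1 excludes equality. $\square$

**Corollary 2.** *Let $0<\delta_0<1$, $\alpha=2/(2-\delta_0)$, and $r\ge1$. There is a compactly supported orthonormal wavelet with exactly $r$ vanishing moments such that, under (1) and for every directly Riemann integrable density:*

*(i) if $\delta<\delta_0$, the CLT and the LIL hold;*

*(ii) if $\delta\ge\delta_0$, the LIL fails, and no centering and scaling of $I_n$ converges in law to $Z$;*

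*(iii) if $r=1$ and $\delta>\delta_0$, then $n^{2-1/\alpha}N^{-1}I_n\to_d\gamma^{1/\alpha}\zeta_\alpha$, where $\gamma>0$ does not depend on $f$.*

**Proof.** Apply Corollary 1 and Theorem 3 to the scaling function of Theorem 1. $\square$

The failure already occurs among the four-coefficient scaling functions studied by Colella and Heil (1992). The polynomial
$$c(z)=\tfrac12(1+z)(1+\sqrt2-\sqrt2\,z+z^2)$$
is admissible. Since $c_0=(1+\sqrt2)/2$ is an eigenvalue of $A_0$, we have $\kappa(s)\ge c_0^s/2$, and so $q<3.69$. By Lemma 3 and Theorem 3(iii), $I_n$ has a non-Gaussian stable limit for $0.92\le\delta<1$, even when $f$ is uniform or normal.

The conditions in (2) and (3) differ for general functions $D$. We do not know whether some scaling function, necessarily without compact support, satisfies exactly one of them.
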